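# A transfinite hierarchy of query learning types between learning in the limit and behaviourally correct learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lange and Zilles characterised three models of Gold-style learning of indexable classes by restricted superset and disjointness queries. They also found one query learning type strictly between learning in the limit and behaviourally correct learning. We show that this type is the first member of a transfinite hierarchy.

For query languages from all levels of the Ershov hierarchy, we determine every inclusion between the resulting superset and disjointness types. The finite levels contribute exactly one new type. Further types appear exactly at the levels $\omega,\omega^2,\omega^3,\dots$ that are powers of $\omega$, three at each such level. At these levels disjointness queries are stronger than superset queries, which reverses the order known for r.e. queries. Every new type has a Gold-style characterisation, and for the disjointness types it needs no oracle.

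The separations follow from a necessary and sufficient condition for one kind of query to replace another. This condition also shows that the power set of $\mathbb N$ embeds into the query learning types between learning in the limit and behaviourally correct learning.

*Key words:* Inductive inference, query learning, Ershov hierarchy, recursion theory

## 1 Introduction

A learner becomes stronger if it may revise its guesses, and also if it may ask more expressive questions. Gold's [7] model of *identification in the limit* studies the first resource. The learner reads positive examples of a language, and its guesses need only be correct eventually. Angluin's [2] model of *learning with queries* studies the second. The learner questions a teacher, but has only one guess.

Lange and Zilles [10] showed that these resources can be exchanged when the targets form an indexable class of recursive languages. With recursive query languages, restricted superset queries and restricted disjointness queries both match conservative learning. With r.e. query languages, disjointness queries match learning in the limit. With query languages that are r.e. in the halting problem $K$, both kinds match behaviourally correct learning. Superset queries for r.e. languages give a type strictly between the last two models, which equals conservative learning with an oracle for $K$.

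Is this intermediate type isolated, and what happens between r.e. and $K$-r.e. query languages? The standard scale in this range is the Ershov hierarchy [5]. A language is $n$-r.e. if an algorithm, starting from 'no', settles the membership of each word with at most $n$ changes of mind. Ordinal counters extend this notion to $\alpha$-r.e. languages. Write $Sup_\alpha$ and $Dis_\alpha$ for the corresponding superset and disjointness types. Our main result, Theorem 14, determines all relations between them:

$$
\begin{aligned}
LimTxt=Dis_1&\subset Sup_1=Sup_2\subset Dis_2=Sup_3=Dis_3=\cdots\\
&\subset Sup_\omega\subset Dis_\omega=Sup_{\omega+1}=Dis_{\omega+1}=\cdots\\
&\subset Sup_{\omega^2}\subset Dis_{\omega^2}=Sup_{\omega^2+1}=\cdots\\
&\subset\cdots\subset BcTxt .
\end{aligned}
$$

Here $Sup_1$ is the intermediate type of [10]. Theorem 14 also locates the levels that are closed under complement.

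Each new type is a type of conservative learning with the same oracle $K$, so only the form of the hypotheses separates them. The new disjointness types can even be characterised without an oracle. For instance, $Dis_2$ is semantically conservative, behaviourally correct learning with Boolean combinations of grammars as hypotheses.

Our main tool is not restricted to the Ershov hierarchy. Theorem 11 shows that one kind of superset query can replace another exactly when an effective interpolation property holds. We deduce that superset queries for languages enumerated with low r.e. oracles reproduce the Turing ordering of these oracles. This yields continuum many intermediate types.

The closest later work is by Jain, Lange, and Zilles [8]. They vary the *target class* and show that several equalities of [10] fail for arbitrary classes of r.e. languages. We vary the *query space*, and parts (1)–(3) of Theorem 14 hold in their setting as well.

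Hypotheses from the Ershov hierarchy were studied by Carlucci, Case, and Jain [4] under the name *correction grammars*. They proved that $n+1$ corrections are better than $n$ for learning classes of r.e. languages in the limit. For indexable classes, such hypotheses improve neither learning in the limit nor behaviourally correct learning, see [10]. To our knowledge, their effect on query learning has not been determined before.

## 2 Preliminaries and basic results

### 2.1 Notations

For recursion theory we refer to Soare [13]. Words are identified with natural numbers, so a *language* is a subset of $\mathbb N$. Target languages are non-empty. The symbol $\subset$ denotes proper inclusion, $\oplus$ denotes the join, and angle brackets denote recursive bijective codings of pairs and triples. Finite sets are given by canonical indices.

Let $W=(W_e)_{e\in\mathbb N}$ be a standard numbering of the r.e. sets, $K$ the halting problem, and $Tot$ the index set of the total recursive functions. The $K$-r.e. sets are the $\Sigma^0_2$ sets. Their complements are called *co-$K$-r.e.*, and $Tot$ is many-one complete among these.

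A set $X$ is *conjunctively reducible* to $Y$ if from $x$ one can compute a non-empty finite list such that $x\in X$ iff all its entries are in $Y$. A *partial recursive preimage* of $Y$ is a set $\psi^{-1}(Y)=\{x\mid \psi(x)\text{ is defined and belongs to }Y\}$ with $\psi$ partial recursive.

For a family $H=(H_i)_{i\in\mathbb N}$ of languages, let $\widehat H=\{\langle i,x\rangle\mid x\in H_i\}$. We call $H$ *uniformly* recursive, r.e., and so on, if $\widehat H$ has that property. We write $H\le G$ if there is a recursive $h$ with $H_i=G_{h(i)}$ for all $i$.

The family $H^\cap$ consists of all intersections of finitely many, and at least one, members of $H$. The family $H^{\rm bool}$ consists of all finite Boolean combinations. Both are indexed by codes of the defining expressions.

A class $\mathcal C$ is *indexable* if it consists of the members of a uniformly recursive family, called an *indexing* of $\mathcal C$.

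### 2.2 Gold-style language learning

A *text* for $L$ is an infinite sequence $t$ with range $L$. Its initial segment $(t(0),\dots,t(n))$ is denoted by $t_n$, and $content(\sigma)$ is the range of a finite sequence $\sigma$. An *inductive inference machine* (IIM) $M$ maps such segments to indices in a hypothesis space $H$.

The machine $M$ learns $\mathcal C$ *behaviourally correctly* if, for each text $t$ for each $L\in\mathcal C$, we have $H_{M(t_n)}=L$ for almost all $n$. It learns $\mathcal C$ *in the limit* if, in addition, the sequence $M(t_n)$ converges. The collections of indexable classes learnable in these senses by recursive IIMs with respect to $W$ are $BcTxt$ and $LimTxt$.

The machine is *conservative* if, on all these texts, $n\le n'$ and $content(t_{n'})\subseteq H_{M(t_n)}$ imply $M(t_{n'})=M(t_n)$. It is *semantically conservative* if they imply $H_{M(t_{n'})}=H_{M(t_n)}$, see Kötzing, Schirneck, and Seidel [9].

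The type $ConsvTxt_{\rm rec}$ refers to conservative learning in the limit with uniformly recursive hypothesis spaces. The type $ConsvTxt_{\rm r.e.}[K]$ refers to $K$-recursive conservative IIMs with uniformly r.e. hypothesis spaces.

A *telltale* for $L\in\mathcal C$ is a finite set $D\subseteq L$ such that no $L'\in\mathcal C$ satisfies $D\subseteq L'\subset L$.

**Theorem 1 (Angluin [1]; Baliga, Case, and Jain [3])** *Let $\mathcal C$ be indexable.*

1. *$\mathcal C\in LimTxt$ iff some indexing of $\mathcal C$ has a uniformly r.e. family of telltales.*
2. *$\mathcal C\in BcTxt$ iff each $L\in\mathcal C$ has a telltale.*

### 2.3 Language learning via queries

Let $L$ be the target. A *superset query* for $V$ asks whether $L\subseteq V$. A *disjointness query* for $V$ asks whether $L\cap V=\emptyset$. A *membership query* for $x$ asks whether $x\in L$. All queries are *restricted*, that is, the answer is just 'yes' or 'no'.

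A *query learner* is an algorithm that names its query languages by indices in a space $H$. It learns $\mathcal C$ if, for every target $L\in\mathcal C$, it halts and returns an $H$-index of $L$.

Let $\Gamma$ be a collection of sets. We call $H$ a *$\Gamma$-space* if $\widehat H\in\Gamma$. Such a space is *universal* if $G\le H$ for every $\Gamma$-space $G$. The types $rSupQ_\Gamma$ and $rDisQ_\Gamma$ consist of the indexable classes learnable in some $\Gamma$-space with superset queries and with disjointness queries, respectively.

**Theorem 2 (Lange and Zilles [10])**

$$
\begin{aligned}
ConsvTxt_{\rm rec}=rSupQ_{\rm rec}=rDisQ_{\rm rec}&\subset LimTxt=rDisQ_{\rm r.e.}\\
&\subset rSupQ_{\rm r.e.}=ConsvTxt_{\rm r.e.}[K]\\
&\subset BcTxt=rSupQ_{K\text{-r.e.}}=rDisQ_{K\text{-r.e.}}.
\end{aligned}
$$

### 2.4 The Ershov hierarchy

Fix any infinite recursive well-ordering, say of type $\lambda$. All ordinals below are smaller than $\omega^\lambda$. They are coded by their Cantor normal forms, with exponents coded in the fixed well-ordering. Every recursive ordinal is covered by a suitable choice, and our results hold for each choice.

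Comparison and the natural sum, which adds Cantor normal forms coefficientwise, are recursive. The natural sum is strictly increasing in each argument. A natural sum of finitely many ordinals below $\omega^\eta$ is below $\omega^\eta$.

**Definition 3** *An approximation of a set $X$ consists of recursive functions $v(x,s)\in\{0,1\}$, the value, and $c(x,s)$, an ordinal called the counter. The counter never increases with $s$, it decreases whenever the value changes, and $x\in X$ iff $\lim_s v(x,s)=1$. Let $\alpha\ge1$.*

1. *$X$ is $\alpha$-r.e. if it has an approximation with $v(x,0)=0$ and $c(x,0)\le\alpha$ for all $x$.*
2. *$X$ is $\alpha$-recursive if it has an approximation with $c(x,0)<\alpha$ for all $x$.*

These are Ershov's levels $\Sigma^{-1}_\alpha$ and $\Delta^{-1}_\alpha$, and all their members are $K$-recursive. For $\alpha=1$ they are the r.e. and the recursive sets. The 2-r.e. sets are the differences of r.e. sets. We collect the elementary facts we need.

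**Lemma 4**

1. *Both collections grow with $\alpha$ and are closed under join and downwards under many-one reducibility. The $\alpha$-recursive sets are $\alpha$-r.e. and closed under complement. The $\alpha$-r.e. sets are $(\alpha+1)$-recursive and closed under partial recursive preimages.*
2. *There is a universal uniformly $\alpha$-r.e. space.*
3. *Let $\delta=\omega^\eta$ with $\eta\ge1$. The $\delta$-recursive sets are closed under truth-table reducibility, and the $\delta$-r.e. sets under conjunctive reducibility.*
4. *Let $\delta=\omega^\eta$ with $\eta\ge0$, let $\rho=\max\{\delta,2\}$, and let $H$ be uniformly $\alpha$-r.e. with $\alpha<\delta\cdot\omega$. There is a uniformly $\rho$-r.e. family $G$ such that each member of $H^{\rm bool}$ can be effectively written as a finite union of members of $G$.*

*Proof.* *ad 1.* To see that an $\alpha$-recursive set is $\alpha$-r.e., prefix a stage with value 0 and counter $\alpha$. For a preimage under $\psi$, keep value 0 and counter $\alpha$ until $\psi(x)$ converges, and then follow the approximation at $\psi(x)$. The remaining assertions are immediate.

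*ad 2.* For index $\langle e,i\rangle$ and word $x$, start with value 0 and counter $\alpha$. Compute the successive stages of the $e$-th pair of partial recursive functions at $\langle i,x\rangle$. Copy each stage when it has been computed, provided that no rule for $\alpha$-r.e. approximations has been violated so far.

*ad 3.* For a truth-table reduction, apply the truth table to the current values and take the natural sum of the counters. For a conjunctive reduction, keep value 0 and counter $\delta$ until the value of every listed entry has changed. If this never happens, 0 is correct. Otherwise all counters are now below $\delta$, and we continue as in the first case.

*ad 4.* As in (3), a member $X$ of $H^{\rm bool}$ has an approximation whose counter is a natural sum of a known number of ordinals $\le\alpha$. So we can compute $n$ such that the counter is always below $\delta\cdot n$. For $p<n$, let $X_p$ consist of those $x\in X$ whose final counter lies in the block $[\delta\cdot p,\delta\cdot(p+1))$. Then $X=\bigcup_{p<n}X_p$. Approximate $X_p$ as follows.

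- Initially, and while the old counter is above the block, use value 0 and counter $\rho$.
- While the old counter is $\delta\cdot p+\gamma$ with $\gamma<\delta$, use the old value and counter $\gamma+1$.
- Once the old counter is below the block, use value 0 and counter 0.

Since $0<\gamma+1<\rho$, the sets $X_p$ are uniformly $\rho$-r.e. □

## 3 Learning with general query spaces

Most of our arguments use only a few closure properties of the query languages.

**Definition 5** *A collection $\Gamma$ of sets is admissible if*

1. *it contains $K$ and is closed under join and downwards under many-one reducibility, and*
2. *it is closed under partial recursive preimages, or it is closed under conjunctive reducibility.*

Examples are the $\alpha$-r.e. sets, the $\omega^\eta$-recursive sets for $\eta\ge1$, the $A$-r.e. sets for any oracle $A$, the $K$-recursive sets, and the co-$K$-r.e. sets.

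If $\Gamma$ is admissible, then $W$ is a $\Gamma$-space, and interleaving two $\Gamma$-spaces gives a $\Gamma$-space. For $A\in\Gamma$, the *test languages*

$$
I^A_y=\begin{cases}\mathbb N,&\text{if }y\in A,\\ \emptyset,&\text{otherwise,}\end{cases}
$$

form a $\Gamma$-space too. As observed in [10], a superset query for $I^A_y$ decides whether $y\in A$, and a superset query for $\mathbb N\setminus\{x\}$ answers a membership query.

A superset query for a finite intersection can be split into several queries. The final hypothesis cannot be split in this way. The next lemma removes this obstacle.

**Lemma 6** *Let $\Gamma$ be admissible, $H$ a $\Gamma$-space, $A\in\Gamma$, and $\mathcal C$ indexable. Suppose an $A$-recursive algorithm finds an $H^\cap$-index for each target in $\mathcal C$, using membership queries and superset queries in $W$ and $H^\cap$. Then $\mathcal C\in rSupQ_\Gamma$.*

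*If $\Gamma$ is closed under partial recursive preimages, the learner can be chosen to name its final hypothesis by an index in $W$.*

*Proof.* By the preceding remarks, the oracle and all queries can be simulated in one $\Gamma$-space. If $\Gamma$ is closed under conjunctive reducibility, then $H^\cap$ is a $\Gamma$-space, and the first assertion follows.

Now let $\Gamma$ be closed under partial recursive preimages. Enumerate $W_e$ without repetitions as $x^e_0,x^e_1,\dots$. Put $\psi_e(x^e_n)=x^e_{n+1}$ whenever $x^e_{n+1}$ exists, and leave $\psi_e$ undefined elsewhere. The languages $\psi_e^{-1}(H_i)$ form a $\Gamma$-space.

Suppose the simulated algorithm has returned a finite intersection $U$ of members of $H$, so that $U$ equals the target $L$. Preimages commute with intersections, so we can ask whether $L\subseteq\psi_e^{-1}(U)$. Dovetail the following searches.

- Search for a finite $D$ with $D\subseteq L\subseteq D$. If one is found, return a $W$-index of $D$.
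- Search for $e$ such that $x^e_0$ exists, $x^e_0\in L$, and $L\subseteq\psi_e^{-1}(U)$. If one is found, return $e$.

If the second search succeeds, then $L\subseteq\operatorname{dom}\psi_e\subseteq W_e$. Moreover, $x^e_n\in L$ implies that $x^e_{n+1}$ exists and lies in $U=L$. By induction, $W_e=L$.

The first search succeeds if $L$ is finite. If $L$ is infinite, each $W$-index of $L$ passes the second test. □

## 4 Characterisations in terms of Gold-style learning

We connect the two models through pairs consisting of a finite sample and a hypothesis that may safely be tried on it.

**Definition 7** *A certificate system for $\mathcal C$ in a family $U$ is a set $S$ of pairs $(D,m)$, with $D$ a finite subset of $U_m$, such that*

- *(C1) if $(D,m)\in S$, $L\in\mathcal C$, and $D\subseteq L\subseteq U_m$, then $L=U_m$;*
- *(C2) for each $L\in\mathcal C$ there is $(D,m)\in S$ with $U_m=L$.*

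The next theorem extends $rSupQ_{\rm r.e.}=ConsvTxt_{\rm r.e.}[K]$ to all admissible collections. The idea of intersecting the positively answered queries comes from the proof of that equality in [10].

**Theorem 8** *For admissible $\Gamma$ and indexable $\mathcal C$, the following are equivalent.*

1. *$\mathcal C\in rSupQ_\Gamma$.*
2. *For some $\Gamma$-space $H$ and some $A\in\Gamma$, there is an $A$-r.e. certificate system for $\mathcal C$ in $H^\cap$.*
3. *For some $\Gamma$-space $H$ and some $A\in\Gamma$, an $A$-recursive conservative IIM learns $\mathcal C$ in the limit with respect to $H^\cap$.*

*Proof.* Throughout, write $U=H^\cap$.

*(1) implies (2).* Let $M$ be a query learner for $\mathcal C$ in $H$. Enumerate all halting runs of $M$, with arbitrary answers. For a run with hypothesis $h$, let $U_m$ be the intersection of $H_h$ and all languages whose queries were answered 'yes'. Put $(D,m)$ into $S$ for every finite $D\subseteq U_m$ that is contained in none of the languages whose queries were answered 'no'. Then $S$ is $\widehat H$-r.e.

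If $L\in\mathcal C$ and $D\subseteq L\subseteq U_m$, all answers in the run are truthful for $L$. Hence $L=H_h\supseteq U_m$, which gives (C1). The truthful run for $L$ has $U_m=L$. Choosing one word of $L$ outside each negatively answered query gives (C2).

*(2) implies (1).* Search the certificate system for a pair with $D\subseteq L\subseteq U_m$ and return $m$. Apply Lemma 6.

*(2) implies (3).* Let $S$ be the certificate system. We may enlarge $H$ so that $W\le H$. On input $t_n$, let $M$ act as follows.

- If $n>0$ and $content(t_n)\subseteq U_{M(t_{n-1})}$, repeat $M(t_{n-1})$.
- Otherwise enumerate $S$ for $n$ steps. Return $m$ for the first enumerated pair with $D\subseteq content(t_n)\subseteq U_m$. If there is none, return an index of $content(t_n)$.

This machine is conservative and recursive in $A\oplus\widehat H\in\Gamma$.

Let $t$ be a text for $L\in\mathcal C$. From some point on, a fixed pair given by (C2) is always eligible. All later choices are then made among finitely many pairs. An abandoned hypothesis contradicts the data and is never chosen again, so $M$ converges.

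The final hypothesis contains $L$. It is either some $content(t_n)$ or comes from a pair with $D\subseteq L$. In both cases it equals $L$.

*(3) implies (2).* Take all pairs $(content(\sigma),M(\sigma))$ with $content(\sigma)\subseteq U_{M(\sigma)}$. This set is r.e. in $A\oplus\widehat H$ and satisfies (C2).

If $L\in\mathcal C$ and $content(\sigma)\subseteq L\subseteq U_{M(\sigma)}$, extend $\sigma$ to a text for $L$. By conservativeness, the conjectured language never changes after $\sigma$. Hence it equals $L$, which gives (C1). □

If all sets in $\Gamma$ are $K$-recursive, one may take $A=K$. Often the oracle can be removed altogether. Call $\Gamma$ *Boolean* if for every $\Gamma$-space $H$ there is a $\Gamma$-space $G$ with $H^{\rm bool}\le G^\cap$.

**Theorem 9** *Let $\Gamma$ be admissible and Boolean. An indexable class belongs to $rSupQ_\Gamma$ iff, for some $\Gamma$-space $H$, a recursive and semantically conservative IIM learns it behaviourally correctly with respect to $H^{\rm bool}$.*

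*Proof.* Given such an IIM, translate its hypotheses into $G^\cap$. The proof that (3) implies (2) in Theorem 8 uses only semantic conservativeness and behavioural correctness. So the class is in $rSupQ_\Gamma$.

Conversely, take the machine $M$ constructed in Theorem 8, and call its oracle $B\in\Gamma$. Add the test languages $I^B_y$ to its space. On each input $\sigma$, the machine halts whatever answers it receives. Thus the tree of its possible computations is finite and can be computed from $\sigma$.

For each branch, intersect its output language with $I^B_y$ for every question $y$ answered 'yes', and with the complement of $I^B_y$ for every question answered 'no'. Let $M'(\sigma)$ name the union of these intersections.

Every untruthful branch contributes the empty set. Hence the recursive machine $M'$ conjectures the same language as $M$ on every input. □

Gao, Jain, and Stephan [6] obtained a different trade between a halting oracle and the mode of convergence, for partial learning of infinite r.e. languages.

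## 5 The grading of query spaces

### 5.1 A criterion for inclusion

**Definition 10** *Let $V$, $U$, and $R$ be families of languages. A set $P$ of pairs interpolates $V$ by $U$ over $R$ if*

- *(I1) $(j,m)\in P$ implies $U_m\subseteq V_j$;*
- *(I2) whenever $R_i\subseteq V_j$, there is $m$ with $(j,m)\in P$ and $R_i\subseteq U_m$.*

*We say 'over $\mathbb N$' if $R_i=\mathbb N$ for all $i$.*

Interpolation allows a learner to simulate queries one at a time. The next theorem shows that a general replacement of one kind of query by another is possible only if this direct simulation is.

**Theorem 11** *Let $\Gamma$ and $\Lambda$ be admissible, and let all sets in $\Gamma$ be co-$K$-r.e. The following are equivalent.*

1. *$rSupQ_\Gamma\subseteq rSupQ_\Lambda$.*
2. *For every $\Gamma$-space $V$ and every uniformly recursive family $R$, there are a $\Lambda$-space $G$, a set $B\in\Lambda$, and a $B$-r.e. set that interpolates $V$ by $G^\cap$ over $R$.*

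*Proof.* First assume (2). Let $M$ learn $\mathcal C$ with superset queries in a $\Gamma$-space $V$. Take $P$ and $U=G^\cap$ as in (2), where $R$ is an indexing of $\mathcal C$. Given a target $L$, simulate $M$. When it asks about $V_j$, dovetail two searches.

- Search for $x\in L\setminus V_j$. If one is found, answer 'no'.
  (\* This uses membership queries and the oracle $K$. \*)
- Search for $(j,m)\in P$ with $L\subseteq U_m$. If one is found, answer 'yes'.

By (I1) and (I2), exactly one search succeeds, and the answer is truthful. When $M$ returns $j$, perform the second search once more. It gives $L\subseteq U_m\subseteq V_j=L$. Lemma 6 yields $\mathcal C\in rSupQ_\Lambda$.

Now assume (1), and let $V$ and $R$ be given. We construct an indexable class $\mathcal C$ and verify two statements.

(A) $\mathcal C\in rSupQ_\Gamma$.

(B) If $\mathcal C\in rSupQ_\Lambda$, then an interpolating set as in (2) exists.

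Below, $k$ always stands for $\langle i,j\rangle$. The condition $R_i\subseteq V_j$ is $\Pi^0_2$, say of the form $\forall y\,\exists z\,Q_0(k,y,z)$ with $Q_0$ recursive. Put

$$
\begin{aligned}
T_k&=\{n\mid \forall y\le n\ \exists z\ Q_0(k,y,z)\},\\
L_k&=\{\langle k,0,x\rangle\mid x\in R_i\}\cup\{\langle k,1,x\rangle\mid x\in\mathbb N\}.
\end{aligned}
$$

The sets $T_k$ are uniformly r.e. If $R_i\subseteq V_j$, then $T_k=\mathbb N$. Otherwise $T_k$ is finite.

Call a finite set $F$ *$k$-critical* if $F\subseteq L_k\cap T_k$ and $F$ contains a word $\langle k,0,x\rangle$ with $x\notin V_j$. This condition is $\Sigma^0_2$, say of the form $\exists s\,\forall t\,Q_1(k,F,s,t)$ with $Q_1$ recursive. For non-empty finite $F\subseteq L_k$ and $s\in\mathbb N$, let

$$
L_{k,F,s}=\begin{cases}
F,&\text{if }Q_1(k,F,s,t)\text{ holds for all }t,\\
F\cup\{\langle k,2,t\rangle\},&\text{if }t\text{ is least such that }Q_1(k,F,s,t)\text{ fails}.
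\end{cases}
$$

Let $\mathcal C$ consist of all $L_k$ and all $L_{k,F,s}$. Whether a given $t$ is the least failure is decidable, so $\mathcal C$ is indexable. Its members contained in $L_k$ are exactly $L_k$ and the $k$-critical sets.

*ad (A).* The languages $V'_k=\mathbb N\setminus\{\langle k,0,x\rangle\mid x\notin V_j\}$ form a $\Gamma$-space. Given a target $L\in\mathcal C$, proceed as follows.

- Find a word of $L$ and read off its first component $k$.
- Ask superset queries for $L_k$, $T_k$, and $V'_k$.
- If $L\subseteq L_k$, and moreover $L\not\subseteq T_k$ or $L\subseteq V'_k$, return an index of $L_k$.
- Otherwise search for a finite $D$ with $D\subseteq L\subseteq D$, and return an index of $D$.

Suppose $L=L_k$. If $L\subseteq T_k$, then $T_k$ is infinite. So $R_i\subseteq V_j$ and $L\subseteq V'_k$. Thus the third instruction applies.

Every other target with first component $k$ is finite. Either it is not contained in $L_k$, or it is $k$-critical and hence contained in $T_k$ but not in $V'_k$. So the last instruction applies and succeeds. Lemma 6 gives (A).

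*ad (B).* By Theorem 8, there are a $\Lambda$-space $H$, a set $A\in\Lambda$, and an $A$-r.e. certificate system $S$ for $\mathcal C$ in $U=H^\cap$. Define

$$
U'_{k,m}=\{x\in R_i\mid \langle k,0,x\rangle\in T_k\cap U_m\}.
$$

Let $G$ interleave $W$ with the languages $\{x\mid\langle k,0,x\rangle\in H_r\}$, for $k,r\in\mathbb N$. Then $G$ is a $\Lambda$-space, and a $G^\cap$-index $u(k,m)$ of $U'_{k,m}$ can be computed.

Put $(j,u(k,m))$ into $P$ whenever there is $(D,m)\in S$ such that

$$
D\subseteq L_k\cap T_k\quad\text{and}\quad U_m\setminus D\text{ has at least two elements}.
$$

Then $P$ is r.e. in $A\oplus\widehat H\in\Lambda$.

To verify (I1), suppose $x\in U'_{k,m}\setminus V_j$ for such a pair. Then $F=D\cup\{\langle k,0,x\rangle\}$ is $k$-critical, so $F\in\mathcal C$. But $D\subseteq F\subset U_m$, which contradicts (C1).

To verify (I2), suppose $R_i\subseteq V_j$, so that $T_k=\mathbb N$. By (C2), there is $(D,m)\in S$ with $U_m=L_k$. Since $L_k$ is infinite, $(j,u(k,m))\in P$. Finally, $U'_{k,m}=R_i$. □

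A first consequence identifies the query spaces that reach $BcTxt$. It generalises the reductions from $Tot$ used in [10].

**Corollary 12** *Let $\Lambda$ be admissible. Then $rSupQ_\Lambda\subseteq BcTxt$, with equality iff $Tot$ is recursive in some member of $\Lambda$.*

*Proof.* A certificate $(D,m)$ with $U_m=L$ provides a telltale $D$ for $L$. So the inclusion follows from Theorems 8 and 1.

Suppose a member of $\Lambda$ computes $Tot$, and let $(L_i)_{i\in\mathbb N}$ be an indexing of a class in $BcTxt$. The pairs $(D,i)$ such that $D$ is a telltale for $L_i$ form a certificate system. It is $\Pi^0_2$, hence recursive in $Tot$, and Theorem 8 applies.

Conversely, suppose equality holds. Then condition (1) of Theorem 11 holds for the collection $\Gamma$ of all co-$K$-r.e. sets. Interpolate $V_j=I^{Tot}_j$ over $\mathbb N$, obtaining $G$, $B$, and $P$. With $U=G^\cap$, we have $j\in Tot$ iff there is $m$ with $(j,m)\in P$ and $0\in U_m$. Since the complement of $Tot$ is $K$-r.e., $Tot$ is recursive in $B\oplus\widehat G\oplus K\in\Lambda$. □

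To separate types below this threshold, we diagonalise against interpolating sets. Let $(P_j)_{j\in\mathbb N}$ be a standard numbering of the $K$-r.e. sets of pairs. Fix a recursive predicate $Q$ with

$$
(j,m)\in P_j\iff\exists s\,\forall t\,Q(j,m,s,t).
$$

We say that $s$ *confirms* $(j,m)$ if $Q(j,m,s,t)$ holds for all $t$. This relation is co-r.e.

**Lemma 13** *Let $\Gamma$ and $\Lambda$ be admissible collections of $K$-recursive sets, at least one of which has a universal space. Suppose that, for each $Y\in\Lambda$, the complement of every set conjunctively reducible to $\overline K\oplus Y$ is in $\Gamma$. Then $rSupQ_\Gamma\not\subseteq rSupQ_\Lambda$.*

*Proof.* All interpolations in this proof are over $\mathbb N$. For a $\Lambda$-space $G$, write $U=G^\cap$ and define

$$
V^G_j=\mathbb N\setminus\{\langle m,s\rangle\mid s\text{ confirms }(j,m)\text{ and }\langle m,s\rangle\in U_m\}.
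$$

The complement of $\widehat{V^G}$ is conjunctively reducible to $\overline K\oplus\widehat G$. So $V^G$ is a $\Gamma$-space.

We claim that no $K$-r.e. set interpolates $V^G$ by $U$. Suppose $P_j$ does. If $\langle m,s\rangle\notin V^G_j$, then $(j,m)\in P_j$ and $\langle m,s\rangle\in U_m$, contrary to (I1). Hence $V^G_j=\mathbb N$. By (I2), there is $(j,m)\in P_j$ with $U_m=\mathbb N$. If $s$ confirms this pair, then $\langle m,s\rangle\notin V^G_j$. This contradiction proves the claim.

Now assume $rSupQ_\Gamma\subseteq rSupQ_\Lambda$. By Theorem 11, every $\Gamma$-space has a $K$-r.e. interpolation by $H^\cap$ for some $\Lambda$-space $H$.

If $\Lambda$ has a universal space $G$, apply this to $V^G$. Translating the second components along $H^\cap\le G^\cap$ contradicts the claim.

If $\Gamma$ has a universal space $V$, let the $K$-r.e. set $P$ interpolate $V$ by $G^\cap$, where $G$ is a $\Lambda$-space. Choose a recursive $h$ with $V^G_j=V_{h(j)}$. Then $\{(j,m)\mid(h(j),m)\in P\}$ contradicts the claim. □

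### 5.2 The classification

Write

$$
Sup_\alpha=rSupQ_{\alpha\text{-r.e.}},\qquad Dis_\alpha=rDisQ_{\alpha\text{-r.e.}},\qquad Rec_\alpha=rSupQ_{\alpha\text{-rec}}=rDisQ_{\alpha\text{-rec}}.
$$

The last equality holds because the $\alpha$-recursive sets are closed under complement. In this notation, Theorem 2 gives $Rec_1\subset Dis_1\subset Sup_1$. Our main theorem determines all remaining relations.

**Theorem 14**

1. *$Sup_1=Rec_2=Sup_2\subset Dis_2$.*
2. *Let $\delta=\omega^\eta$ with $\eta\ge0$, and let $\rho=\max\{\delta,2\}$. If $\rho<\alpha<\delta\cdot\omega$, then*
$$Dis_\rho=Rec_\alpha=Sup_\alpha=Dis_\alpha.$$
3. *Let $\delta=\omega^\eta$ with $\eta\ge1$. If $1\le\alpha<\delta$, then*
$$Sup_\alpha\cup Dis_\alpha\subset Rec_\delta\subset Sup_\delta\subset Dis_\delta.$$
4. *For all $\alpha\ge1$, we have $Sup_\alpha\cup Dis_\alpha\subset rSupQ_{K\text{-rec}}\subset BcTxt$.*

*Proof.* All three types grow with $\alpha$. A disjointness query is a superset query for the complement, so Lemma 4(1) gives

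$$
Rec_\alpha\subseteq Sup_\alpha\cap Dis_\alpha,\qquad Sup_\alpha\cup Dis_\alpha\subseteq Rec_{\alpha+1}.\tag{$*$}
$$

We verify the following statements.

(A) $Sup_2\subseteq Sup_1$.

(B) $Sup_\alpha\subseteq Dis_\rho$ for all $\alpha<\delta\cdot\omega$, with $\delta$ and $\rho$ as in (2).

(C) $Sup_3\not\subseteq Sup_1$.

(D) For $\delta$ and $\alpha$ as in (3), we have $Rec_\delta\not\subseteq Sup_\alpha$, $Sup_\delta\not\subseteq Rec_\delta$, and $Sup_{\delta+1}\not\subseteq Sup_\delta$.

(E) $rSupQ_{K\text{-rec}}\not\subseteq Sup_\alpha$ for all $\alpha$.

These suffice. For $\alpha$ as in (2), statements $(*)$ and (B) give

$$
Dis_\rho\subseteq Rec_\alpha\subseteq Sup_\alpha\cap Dis_\alpha\subseteq Sup_\alpha\cup Dis_\alpha\subseteq Sup_{\alpha+1}\subseteq Dis_\rho .
$$

This proves (2). In particular, $Dis_2=Sup_3$, and $Dis_\delta=Sup_{\delta+1}$ for infinite $\delta$. Together with $(*)$, statements (A) and (C) now give (1), and (D) gives (3). Statement (E) and Corollary 12 give (4).

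*ad (A).* By Lemma 6, we may take a $Sup_2$-learner that returns $W$-indices. Each of its queries has the form $X\setminus Y$, where $W$-indices of $X$ and $Y$ can be computed. We must decide whether $L\subseteq X$ and $L\cap Y=\emptyset$.

The first condition is an r.e. superset query. For the second, search in parallel for a word in $L\cap Y$ and for an index $e$ with $W_e\cap Y=\emptyset$ and $L\subseteq W_e$. Since $L$ is r.e., exactly one search succeeds. The searches use only the oracle $K$, membership queries, and r.e. superset queries. All of these are available to a $Sup_1$-learner.

*ad (B).* Again take a learner that returns $W$-indices. By Lemma 4(4), the complement of each query language is effectively a finite union of members of one uniformly $\rho$-r.e. family $G$. The target is contained in the query language iff it is disjoint from all these members. So the learner can be simulated with disjointness queries in the interleaving of $G$ and $W$.

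*ad (C).* If $Y$ is r.e., a set conjunctively reducible to $\overline K\oplus Y$ is the intersection of a co-r.e. set and an r.e. set. It is therefore 2-r.e., and its complement is 3-r.e. Apply Lemma 13, using Lemma 4(2).

*ad (D).* We apply Lemma 13 three times. In each case Lemma 4(2) supplies a universal space for at least one of the two collections.

If $Y$ is $\delta$-recursive, then so is the complement of every set conjunctively reducible to $\overline K\oplus Y$, by Lemma 4(3). Since $\alpha$-r.e. sets are $\delta$-recursive, this gives the first separation. Since $\delta$-recursive sets are $\delta$-r.e., it also gives the second.

If $Y$ is $\delta$-r.e., then so is $\overline K\oplus Y$, and so is every set conjunctively reducible to it. The complement of such a set is $(\delta+1)$-r.e. This gives the third separation.

*ad (E).* The $K$-recursive sets are closed under truth-table reducibility, and there is a universal $\alpha$-r.e. space. Apply Lemma 13. □

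Lemma 6, Theorems 8 and 9, and the simulations in (A) and (B) use only that the targets are non-empty and r.e. The separating classes are indexable. Hence parts (1)–(3) of Theorem 14 remain true when all types are defined for arbitrary classes of non-empty r.e. languages.

Each type from $Sup_1$ upwards in Theorem 14, other than $BcTxt$, is $rSupQ_\Gamma$ for an admissible collection $\Gamma$ of $K$-recursive sets. Theorem 8 therefore characterises it by conservative learning with the oracle $K$. For disjointness queries we get more.

**Corollary 15** *Let $\alpha\ge2$. An indexable class is in $Dis_\alpha$ iff a recursive, semantically conservative IIM learns it behaviourally correctly with respect to $H^{\rm bool}$ for some uniformly $\alpha$-r.e. family $H$. For finite $\alpha$, one may take $H=W$.*

*Proof.* Choose $\delta=\omega^\eta$ with $\delta\le\alpha<\delta\cdot\omega$, and put $\rho=\max\{\delta,2\}\le\alpha$. By Theorem 14, $Dis_\alpha=Sup_{\alpha+1}$.

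Taking complements in Lemma 4(4) shows that the collection of $(\alpha+1)$-r.e. sets is Boolean. So Theorem 9 gives the assertion with uniformly $(\alpha+1)$-r.e. families $H$.

By Lemma 4(4) again, each such $H$ satisfies $H^{\rm bool}\le G^{\rm bool}$ for a uniformly $\rho$-r.e. family $G$. If $\rho=2$, then $G^{\rm bool}\le W^{\rm bool}$. □

## 6 Query spaces enumerated with oracles

A second way to pass from r.e. to $K$-r.e. queries is to use $A$-r.e. languages for an oracle $A\le_T K$. Recall that $B$ is *low* if every $B$-r.e. set is $K$-recursive.

Low oracles do not help disjointness queries. Let $B$ be low, and let $(L_i)_{i\in\mathbb N}$ be an indexing of a class in $rDisQ_{B\text{-r.e.}}$. With the oracle $K$ we can run the learner on $L_i$ and collect a finite set $D_i\subseteq L_i$ of witnesses for the negative answers. Every language between $D_i$ and $L_i$ gives the same answers, so $D_i$ is a telltale.

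The limit lemma gives a recursive sequence of canonical indices $D_{i,s}$ converging to $D_i$. The sets $L_i\cap\bigcup_sD_{i,s}$ are then uniformly r.e. telltales. Thus $rDisQ_{B\text{-r.e.}}=LimTxt$ by Theorems 1 and 2.

Superset queries, in contrast, distinguish all low r.e. degrees.

**Theorem 16** *Let $A\le_T K$, and let $B$ be low and r.e. Then*

$$
rSupQ_{A\text{-r.e.}}\subseteq rSupQ_{B\text{-r.e.}}\iff A\le_T B.
$$

*Proof.* The implication from right to left is immediate. For the converse we use the computation function of Miller and Martin [11]. Let $(A_r)_{r\in\mathbb N}$ be a recursive sequence of sets converging pointwise to $A$. Let $f(x)$ be the least $r\ge x$ such that $A_r$ and $A$ agree below $x$. Then $f\le_T A$.

Let $(B_r)_{r\in\mathbb N}$ be a recursive enumeration of $B$, and let $W^B_m$ be the domain of the $m$-th oracle machine with oracle $B$. Say that $x$ is *settled for $m$ by stage $r$* if, for some $r'\le r$, the following two conditions hold.

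- The $m$-th machine with oracle $B_{r'}$ halts on $x$ within $r'$ steps.
- No number for which this computation receives the answer 'no' belongs to $B$.

This relation is co-r.e., $B$-recursive, and monotone in $r$. Moreover, $x\in W^B_m$ iff $x$ is settled for $m$ by some stage.

Define a family $V$ by letting $x\notin V_j$ iff there are $m,s\le x$ such that $s$ confirms $(j,m)$ and $x$ is settled for $m$ by stage $f(x)$. Given $f(x)$, the condition $x\in V_j$ is r.e. So $\widehat V$ is both $A$-r.e. and $K$-recursive.

The sets with these two properties form an admissible collection $\Gamma$. By assumption, $rSupQ_\Gamma\subseteq rSupQ_{B\text{-r.e.}}$, so Theorem 11 applies. Every $B$-r.e. set is $K$-recursive, and finite intersections of $B$-r.e. sets are effectively $B$-r.e. Hence some $K$-r.e. set $P_j$ interpolates $V$ by $(W^B_m)_{m\in\mathbb N}$ over $\mathbb N$.

A word outside $V_j$ would belong to some $W^B_m$ with $(j,m)\in P_j$, contrary to (I1). Thus $V_j=\mathbb N$. By (I2), there are $m$ and $s$ such that $W^B_m=\mathbb N$ and $s$ confirms $(j,m)$.

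Let $g(x)$ be the least stage by which $x$ is settled for $m$. Then $g$ is total and $B$-recursive. For $x\ge\max\{m,s\}$, the fact that $x\in V_j$ gives $g(x)>f(x)$.

To compute $A(y)$ from $B$, search for $x>\max\{m,s,y\}$ such that $A_r(y)$ is constant for $x\le r\le g(x)$. The search succeeds because $A_r(y)$ converges. The stage $f(x)$ lies in this interval, so the constant value is $A(y)$. □

Taking $B=\emptyset$ shows that every non-recursive oracle below $K$ strictly enlarges $rSupQ_{\rm r.e.}$ when it is used to enumerate the query languages. The same oracle gives no advantage when it is handed to the learner, since an $rSupQ_{\rm r.e.}$-learner can already simulate $K$.

**Theorem 17** *There are admissible collections $\Gamma_X$ of $K$-recursive sets, for $X\subseteq\mathbb N$, such that*

$$
LimTxt\subset rSupQ_{\Gamma_X}\subset BcTxt
$$

*for all $X$, and $rSupQ_{\Gamma_X}\subseteq rSupQ_{\Gamma_Y}$ iff $X\subseteq Y$.*

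*Proof.* There is a non-recursive low r.e. set, see [13]. By Robinson [12], every countable partial order embeds into the r.e. degrees below any non-zero r.e. degree. Hence there are low r.e. sets $A_F$, for finite or cofinite $F\subseteq\mathbb N$, with $A_F\le_T A_{F'}$ iff $F\subseteq F'$.

Let $\Gamma_X$ consist of the sets that are $A_F$-r.e. for some finite $F\subseteq X$. This directed union is admissible, and its members are $K$-recursive. Theorem 2 and Corollary 12 give the two proper inclusions.

If $X\subseteq Y$, then $\Gamma_X\subseteq\Gamma_Y$. If $n\in X\setminus Y$, then $\Gamma_X$ contains all $A_{\{n\}}$-r.e. sets, whereas every set in $\Gamma_Y$ is $A_{\mathbb N\setminus\{n\}}$-r.e. Since $A_{\{n\}}\not\le_T A_{\mathbb N\setminus\{n\}}$, Theorem 16 gives $rSupQ_{\Gamma_X}\not\subseteq rSupQ_{\Gamma_Y}$. □

This is optimal. There are only countably many indexable classes, so every family of inference types, ordered by inclusion, embeds into the power set of $\mathbb N$.

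## 7 Conclusions

The intermediate type of Lange and Zilles is the least member of a large family. Along the Ershov hierarchy we have determined this family completely. Allowing the membership of a word to be withdrawn once adds nothing to superset queries, but it lifts disjointness queries above them. After that, learning power grows exactly at the infinite powers of $\omega$. All these types have Gold-style characterisations, so the correspondence between limit learners and one-shot learners extends throughout the hierarchy.

For oracles, Theorem 16 gives an exact answer when $A\le_T K$ and $B$ is low and r.e. Some restriction on $B$ is necessary, since $rSupQ_{B\text{-r.e.}}=BcTxt$ whenever $Tot\le_T B'$, by Corollary 12. We leave open a description in terms of Turing degrees when $B$ is r.e. but neither low nor high.

## References

[1] Angluin, D. (1980), Inductive inference of formal languages from positive data, *Information and Control* 45, 117–135.

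[2] Angluin, D. (1988), Queries and concept learning, *Machine Learning* 2, 319–342.

[3] Baliga, G., Case, J., and Jain, S. (1999), The synthesis of language learners, *Information and Computation* 152, 16–43.

[4] Carlucci, L., Case, J., and Jain, S. (2009), Learning correction grammars, *Journal of Symbolic Logic* 74, 489–516.

[5] Ershov, Yu. L. (1968), A hierarchy of sets I, II, *Algebra and Logic* 7.

[6] Gao, Z., Jain, S., and Stephan, F. (2013), On conservative learning of recursively enumerable languages, In: *Proc. Computability in Europe 2013*, Lecture Notes in Computer Science 7921, Springer-Verlag.

[7] Gold, E. M. (1967), Language identification in the limit, *Information and Control* 10, 447–474.

[8] Jain, S., Lange, S., and Zilles, S. (2007), A general comparison of language learning from examples and from queries, *Theoretical Computer Science* 387, 51–66.

[9] Kötzing, T., Schirneck, M., and Seidel, K. (2017), Normal forms in semantic language identification, In: *Proc. 28th International Conference on Algorithmic Learning Theory*, Proceedings of Machine Learning Research 76.

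[10] Lange, S., and Zilles, S. (2005), Relations between Gold-style learning and query learning, *Information and Computation* 203, 211–237.

[11] Miller, W., and Martin, D. A. (1968), The degrees of hyperimmune sets, *Zeitschrift für mathematische Logik und Grundlagen der Mathematik* 14, 159–166.

[12] Robinson, R. W. (1971), Interpolation and embedding in the recursively enumerable degrees, *Annals of Mathematics* 93, 285–314.

[13] Soare, R. I. (1987), *Recursively Enumerable Sets and Degrees*, Springer-Verlag.
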